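\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\ov}{\overline}
\newcommand{\QED}{\hfill\rule[-0.5pt]{5pt}{5pt}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Statement}

\title{On the sharp limit of throttle control beyond the stall point in the viscous Moore--Greitzer model with a characteristic of concave slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A throttle cannot stabilize the uniform flow of an axisymmetric compressor beyond the stall point. We determine what it can sustain there on average. The plant is the viscous Moore--Greitzer partial differential equation, in the form where all stall harmonics have the same inertia. The characteristic $f$ is assumed to have a concave derivative, as the standard cubic does.
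For every input and every bounded solution with $n\ge1$ stall cells, the long-run average of the slope $f'$ over time and over the annulus is at most $\nu n^2$, where $\nu$ is the viscosity. An arbitrarily small perturbation at a late time lowers this bound to $\nu$, whatever input follows.
Conversely, if $f'$ tends to $-\infty$ at infinity, then every compactly supported distribution of flow values with mean slope at most $\nu$ is approximated by stall-free periodic regimes. A linear feedback with a periodic feedforward term makes each of these regimes globally asymptotically stable.
For the cubic, this gives a sharp closed-form bound on the mean pressure rise at a given mean flow and a given lower limit on the local flow.
\end{abstract}

\begin{flushleft}
\textbf{Keywords:} Moore--Greitzer compressor model; Rotating stall; Performance limitations; Periodic control; Zero number.
\end{flushleft}

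\section{Introduction}

The Moore--Greitzer model \cite{MG} is the standard description of surge and rotating stall in axial compressors. We use its viscous version in the form studied by Birnir and Hauksson \cite{BH,BH2}:
\begin{align}
g_t&=\nu g_{\theta\theta}-\tfrac12 g_\theta+f(v)-\ov{f(v)},\qquad v=\Phi+g,\label{g}\\
l\,\dot\Phi&=\ov{f(v)}-\Psi,\label{Phi}\\
\beta^2\dot\Psi&=\Phi-u.\label{Psi}
\end{align}
Here $\theta\in\T=\R/2\pi\mathbb Z$ is the angle around the annulus, and a bar denotes the mean over $\T$. The local flow $v(t,\theta)$ is the sum of its mean $\Phi(t)$ and the stall profile $g(t,\theta)$, with $\ov g=0$. The pressure rise is $\Psi(t)$, and the input $u(t)$ is the flow through the throttle. The constants $\nu$, $l$, $\beta$ are positive. The compressor characteristic $f$ is smooth, and the usual choice is
\begin{equation}\label{cubic}
f(x)=\tfrac32x-\tfrac12x^3,
\end{equation}
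for which $x=1$ is the peak and $x=-1$ corresponds to zero physical flow. We write
\[
\|y\|^2=\ov{y^2},\qquad R_j=\bigl|\,\ov{g\,e^{-\mathrm{i}j\theta}}\,\bigr|^2,\qquad
\langle y\rangle_T=\frac1T\int_0^Ty\,dt,
\]
so that $\|g\|^2=2\sum_{j\ge1}R_j$.

In the linearization about a uniform flow $\Phi$, the $j$-th harmonic of $g$ grows at the rate $f'(\Phi)-\nu j^2$, and the input does not affect it. The flows beyond the \emph{stall point}, those with $f'(\Phi)>\nu$, therefore cannot be stabilized. A controller can still impose such a flow as a time average. The machine must then stall, oscillate, or do both. The question of this paper is what the best controller can achieve in that situation.

The starting point is the work of Shiriaev, Freidovich, Shepeljavyi, Robertsson and Johansson \cite{SFSRJ}. They consider the three-state truncation of the model with the characteristic (\ref{cubic}) and prove that a nonlinear PI controller keeps all solutions bounded. In that truncation $R=R_1$ obeys $\dot R=\sigma R(1-\Phi^2-R)$ with $\sigma>0$, and a key step of their proof is an integral formula for $\ln R$. Since $R$ is bounded, the same formula shows that
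\begin{equation}\label{three}
\liminf_{T\to\infty}\,\langle\Phi^2+R\rangle_T\ge1\qquad\text{for every input, if }R(0)>0.
\end{equation}
Thus a deficit in mean flow has to be made up by oscillation of $\Phi$ or by stall. This argument uses a closed scalar equation for the stall amplitude, which the partial differential equation does not have.

The main contribution is a counterpart of (\ref{three}) for (\ref{g})--(\ref{Psi}), together with a converse.
\begin{itemize}
\item If $f'$ is concave, then every bounded solution with $n\ge1$ stall cells satisfies
\[
\limsup_{T\to\infty}\,\bigl\langle\,\ov{f'(v)}\,\bigr\rangle_T\le\nu n^2,
\]
whatever the input and the stall amplitude (Theorem~\ref{T1}). No average above $\nu$ survives small perturbations (Theorem~\ref{T2}).
\item If also $f'(x)\to-\infty$ as $|x|\to\infty$, then, up to approximation, the bound $\nu$ on the mean slope is the \emph{only} restriction on the long-run distribution of the flow (Theorem~\ref{T3}). The approximating regimes are periodic, free of stall and globally stable, and they require no measurement of $g$.
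\item For (\ref{cubic}), with a lower limit on the local flow, the best mean pressure rise is found explicitly (Theorem~\ref{T4}).
\end{itemize}

Earlier work on throttle control mostly concerns equilibria. For the three-state model, Liaw and Abed \cite{LA} and Krsti\'c et al.\ \cite{KFKP} removed the hysteresis by stabilizing stalled equilibria. For the partial differential equation, Banaszuk, Hauksson and Mezi\'c \cite{BHM} globally stabilized the uniform flows to the right of the peak and showed that stall can be held at a small amplitude. Birnir and Hauksson \cite{BH,BH2} showed that stall is not controllable by the throttle in their sense, and they recovered stable design flows by a detour through a high flow. We borrow that detour. Stabilization by fast oscillation goes back in control theory to Meerkov \cite{Me}, and it was considered for low-order compressor models in \cite{BDL}. The annulus-averaged slope appears in \cite{Chue} as an approximate criterion for the linear stability of steady distorted flows. We know of no earlier sharp performance bound for (\ref{g})--(\ref{Psi}) that covers arbitrary inputs and stall of finite amplitude.

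The tools are prepared in the remainder of this section. Section~\ref{main} contains the theorems, Section~\ref{concl} discusses their scope, and the Appendix proves one auxiliary statement.

\subsection{Preliminaries: on reflections and the number of stall cells}

An \emph{input} is any locally bounded measurable function $u(t)$. This includes the signals produced by feedback laws, with any throttle characteristic. The state $(v,\Psi)$ belongs to $X=H^1(\T)\times\R$. Local solutions exist and are unique, and for $t>0$ the function $v$ is a classical solution, smooth in $\theta$; see \cite{He}. A solution is \emph{bounded} if it exists for all $t\ge0$ and both $|v|$ and $|\Psi|$ are bounded. It is \emph{non-uniform} if $g(0)\ne0$.

From now on we use the rotating angle $\theta-t/2$, again denoted by $\theta$. This removes the term $-\frac12g_\theta$ and does not affect any theorem below. Then
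\begin{equation}\label{v}
v_t=\nu v_{\theta\theta}+f(v)-U(t),\qquad U=(1-l^{-1})\ov{f(v)}+l^{-1}\Psi .
\end{equation}
The control enters only through $U$, which does not depend on $\theta$. It therefore drops out of the equations for the derivative $w=v_\theta$ and for the \emph{reflection differences}
\[
v^\alpha(t,s)=v(t,\alpha+s)-v(t,\alpha-s),\qquad\alpha\in\T .
\]
With the chord slope $Q(x,y)=\int_0^1f'(y+\xi(x-y))\,d\xi$, these equations are
\begin{equation}\label{lin}
w_t=\nu w_{\theta\theta}+f'(v)\,w,\qquad
v^\alpha_t=\nu v^\alpha_{ss}+Q\bigl(v(t,\alpha+s),v(t,\alpha-s)\bigr)\,v^\alpha .
\end{equation}
Both have the form
\begin{equation}\label{y}
y_t=\nu y_{ss}+c(t,s)\,y .
\end{equation}
We use the following theorem of Angenent \cite{An}.

\begin{statement}\label{S1}
Let $y\not\equiv0$ be a classical solution of (\ref{y}) on $I\times\T$, where $I$ is an open interval and $c$ is bounded. Then the number $Z(t)$ of zeros of $y(t,\cdot)$ is finite and non-increasing. If $y(t_0,\cdot)$ has a multiple zero, then $Z(t')>Z(t'')$ whenever $t'<t_0<t''$.
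\end{statement}

For a bounded non-uniform solution, it follows that $w(t,\cdot)$ has only simple zeros when $t$ is large, and that their number is a constant $2n\ge2$. We call $n$ the \emph{number of stall cells} of the solution. No input can create cells. In particular, $n=1$ if the initial profile is smooth and has just two critical points, both non-degenerate.

Concavity of $f'$ will be used through the error formula of the trapezoidal rule. If $f'''\le-\kappa\le0$ between $x$ and $y$, then
\begin{equation}\label{HH}
Q(x,y)\ge\tfrac12\bigl(f'(x)+f'(y)\bigr)+\tfrac{\kappa}{12}(x-y)^2 .
\end{equation}

\subsection{Preliminaries: on a logarithmic inequality}

The next statement replaces the formula for $\ln R$. The computation is a classical one in the theory of principal eigenvalues; compare \cite{HSV}.

\begin{statement}\label{S2}
Let $y$ be continuous and positive on $[0,T]\times(0,L)$, and let it solve (\ref{y}) classically for $t>0$, with $c$ bounded. If $y(T,s)\le\Lambda\,y(0,s)$ for all $s$, then
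\begin{equation}\label{log}
\int_0^T\!\!\int_0^L\bigl(c\,\chi^2-\nu\chi'^2\bigr)\,ds\,dt\le\ln\Lambda\int_0^L\chi^2ds
\qquad\text{for all }\chi\in H^1_0(0,L).
\end{equation}
\end{statement}
{\em Proof:\/} For smooth $\chi$ with compact support, integration by parts gives
\[
\frac{d}{dt}\int_0^L\chi^2\ln y\,ds=\int_0^L\bigl(c\,\chi^2-\nu\chi'^2\bigr)ds
+\nu\int_0^L\Bigl(\chi\frac{y_s}{y}-\chi'\Bigr)^2ds .
\]
Drop the last term and integrate in time. Both sides of (\ref{log}) are continuous on $H_0^1$, so the general case follows by density.\QED

\subsection{Preliminaries: on the shape of the stall profile at late times}\label{shape}

Fix a bounded non-uniform solution with $n$ cells, and put
\[
A(t)=\|w(t)\|,\qquad q_0=\sup_{t,\theta}|f'(v(t,\theta))| .
\]
The amplitude $A$ may become very small and later recover. We therefore study the profile after dividing by $A$. The cone argument from the theory of inertial manifolds \cite{MS} shows that this normalization is well behaved.

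\begin{statement}\label{S3}
There is $C$ such that $C^{-1}A(t)\le A(t+\tau)\le CA(t)$ for all $t\ge0$ and $\tau\in[0,1]$.
\end{statement}
{\em Proof:\/} The upper bound follows from $\frac{d}{dt}\|w\|^2\le2q_0\|w\|^2$. For the lower bound, let $\Pi$ be the projection onto the harmonics of order at most $N$. Put $p=\|\Pi w\|^2$ and $r=\|w-\Pi w\|^2$. Choose $N$ so large that $p(0)\ge r(0)$ and $\nu(2N+1)\ge2q_0$. Then
\[
\tfrac12\tfrac{d}{dt}(p-r)\ge-\nu N^2p+\nu(N+1)^2r-q_0(p+r)\ge-(\nu N^2+q_0)(p-r).
\]
Hence $p\ge r$ at all times. Consequently $p\le A^2\le2p$ and $\frac12\dot p\ge-(\nu N^2+2q_0)p$, which gives the claim.\QED

Since $U$ is bounded, the interior estimates for parabolic equations \cite{LSU} applied to (\ref{v}) show that $v$ and $w$ are bounded and uniformly H\"older continuous for $t\ge1$. In particular, $A$ is bounded. The same estimates applied to (\ref{lin}) bound the H\"older norms of $w$, $w_\theta$, $w_{\theta\theta}$ and $w_t$ on $[t,t+1]\times\T$ by a constant times $A(t-1)$, for $t\ge2$.

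By Statement~\ref{S3}, every sequence $t_i\to\infty$ therefore has a subsequence along which
\begin{equation}\label{limit}
v(t_i+t,\theta)\to V(t,\theta),\qquad \frac{g(t_i+t,\theta)}{A(t_i)}\to G(t,\theta)
\end{equation}
locally uniformly on $\R\times\T$. The second convergence includes one derivative in $t$ and two in $\theta$. We call $(V,G)$ a \emph{limit pair}. The functions $G_\theta$ and $G^\alpha(t,s)=G(t,\alpha+s)-G(t,\alpha-s)$ solve (\ref{lin}) for all $t\in\R$, with $V$ in place of $v$ in the coefficients. Moreover,
\begin{equation}\label{B}
B(t):=\|G_\theta(t)\|=\lim_{i\to\infty}\frac{A(t_i+t)}{A(t_i)}>0,\qquad B(0)=1 .
\end{equation}

\begin{statement}\label{S4}
There is $K\ge1$, depending only on $\nu$ and $q_0$, such that every limit pair satisfies
\begin{equation}\label{Gamma}
G(t,\theta)=\Gamma\bigl(t,\cos n(\theta-\theta_0)\bigr),\qquad
K^{-1}\le\frac{n\,\Gamma_x(t,x)}{\sqrt2\,B(t)}\le K\quad(t\in\R,\ |x|<1)
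\end{equation}
for some constant $\theta_0$ and some continuous function $\Gamma$.
\end{statement}
The proof is in the Appendix. The symmetry of $G$ comes from the reflection argument of Chen and Matano \cite{CM}, applied here to the normalized profile.

\section{Main results: on the regimes that a throttle can sustain}\label{main}

\subsection{On the mean slope of the characteristic}

\begin{theorem}\label{T1}
Consider a bounded non-uniform solution of (\ref{g})--(\ref{Psi}) with $n$ stall cells, produced by any input. Let $J$ be a closed interval that contains the values of $v$.
\begin{enumerate}
\item[(a)] If $f'''\le-\kappa$ on $J$ for some $\kappa\ge0$, then
\begin{equation}\label{law}
\limsup_{T\to\infty}\Bigl\langle\,\ov{f'(v)}+\tfrac\kappa6\bigl(\|g\|^2+R_n\bigr)\Bigr\rangle_T\le\nu n^2 .
\end{equation}
\item[(b)] If $f'\le M$ on $J$ for some $M\ge0$, with no concavity assumed, then
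\begin{equation}\label{lawb}
\limsup_{T\to\infty}\bigl\langle\,\ov{f'(v)}\,\bigr\rangle_T\le n\sqrt{\nu M}.
\end{equation}
\end{enumerate}
\end{theorem}
{\em Proof:\/} Fix $T>0$ and a limit pair $(V,G)$. Rotate it so that $\theta_0=0$, and put $\Lambda=K^2B(T)$. Denote by $D(v)$ the expression that is averaged in (\ref{law}).
\begin{enumerate}
\item We have $\cos n(\alpha+s)-\cos n(\alpha-s)=-2\sin n\alpha\,\sin ns$. By (\ref{Gamma}), $G^\alpha(t,s)$ has the sign of this product at all times, and
\begin{equation}\label{ratio}
|G^\alpha(T,s)|\le\Lambda|G^\alpha(0,s)|,\qquad |G_\theta(T,\theta)|\le\Lambda|G_\theta(0,\theta)| .
\end{equation}

\item Let $\sin n\alpha\ne0$. Apply Statement~\ref{S2} to $|G^\alpha|$, with $\chi=\sqrt2\sin ns$, on each of the $2n$ intervals between the zeros of $\sin ns$. Adding the results gives
\begin{equation}\label{axis}
\int_0^T\frac1{2\pi}\int_\T2\sin^2(ns)\,Q\bigl(V(t,\alpha+s),V(t,\alpha-s)\bigr)\,ds\,dt\le\nu n^2T+\ln\Lambda .
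\end{equation}

\item Insert (\ref{HH}) into (\ref{axis}) and average over $\alpha\in\T$. The term $\frac12(f'(x)+f'(y))$ contributes $\ov{f'(V)}$. For the quadratic term, let $V_j$ be the Fourier coefficients of $V$. The mean of $(V(\alpha+s)-V(\alpha-s))^2$ over $\alpha$ is $\sum_{j\ne0}4\sin^2(js)|V_j|^2$. The mean of $8\sin^2(ns)\sin^2(js)$ over $s$ is $3$ for $j=\pm n$ and $2$ for the other $j\neq0$. The quadratic term thus contributes $\frac\kappa6(\|V-\ov V\|^2+|V_n|^2)$, and
\begin{equation}\label{window}
\int_0^TD(V(t))\,dt\le\nu n^2T+\ln B(T)+2\ln K .
\end{equation}

\item Inequality (\ref{window}) holds for every limit pair with the same $K$, and every sequence $t_i\to\infty$ produces a limit pair. By (\ref{limit}) and (\ref{B}), for all large $t$,
\[
\int_t^{t+T}D(v(\tau))\,d\tau\le\nu n^2T+\ln A(t+T)-\ln A(t)+2\ln K+1 .
\]
Add these inequalities over consecutive intervals of length $T$. The logarithms of $A$ telescope, and both $A$ and $D(v)$ are bounded. So the left-hand side of (\ref{law}) is at most $\nu n^2+(2\ln K+1)/T$. Since $T$ is arbitrary, (a) follows.

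\item Part (b) is trivial if $M\le\nu n^2$. Otherwise put $\omega=\sqrt{M/\nu}>n$ and $\chi(\theta)=\sin\min\{\omega\,d(\theta),\pi/2\}$, where $d(\theta)$ is the distance to the nearest zero of $\sin n\theta$. Then $\ov{1-\chi^2}=n/(2\omega)$ and $\ov{\chi'^2}=n\omega/2$. Apply Statement~\ref{S2} to $|G_\theta|$ between consecutive zeros, using (\ref{ratio}). Since $f'(V)\le f'(V)\chi^2+M(1-\chi^2)$, we obtain
\[
\int_0^T\ov{f'(V)}\,dt\le\Bigl(\frac{Mn}{2\omega}+\frac{\nu n\omega}{2}\Bigr)T+\ov{\chi^2}\,\ln\Lambda
=n\sqrt{\nu M}\,T+\ov{\chi^2}\,\ln\Lambda .
\]
The positive number $\ov{\chi^2}$ is the same for all limit pairs, so Step 4 applies again.\QED
\end{enumerate}

For the cubic (\ref{cubic}) we have $\kappa=3$ and $\ov{f'(v)}=\frac32(1-\Phi^2-\|g\|^2)$. With one cell, (\ref{law}) becomes
\begin{equation}\label{cubiclaw}
\liminf_{T\to\infty}\Bigl\langle\Phi^2+R_1+\tfrac43\sum_{j\ge2}R_j\Bigr\rangle_T\ge1-\tfrac23\nu .
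\end{equation}
The terms $\Phi^2$ and $R_1$ have exactly the coefficients that they have in (\ref{three}).

The bound $\nu n^2$ leaves open the possibility that a controller could gain by maintaining many cells. The next theorem shows that it cannot do so robustly. Let $\K$ be the set of profiles $v\in C^1(\T)$ for which there are an integer $m\ge2$, an angle $\alpha_0$ and a number $\eta>0$ such that
\begin{equation}\label{trap}
|v(\alpha_j+s)-v(\alpha_j-s)|\ge\eta\sin s\quad(0<s<\pi),\qquad\alpha_j=\alpha_0+\frac{j\pi}m,\quad j=0,\dots,m-1 .
\end{equation}
This set is invariant under rotations and under the addition of constants.

\begin{theorem}\label{T2}
The set $\K$ is open in $C^1(\T)$ and forward invariant under every input. Along every bounded solution, the $C^1$-distance from $v(t)$ to $\K$ tends to zero. If $f'$ is concave and $v(0)$ satisfies (\ref{trap}), then, for every input and as long as the solution exists,
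\begin{equation}\label{finite}
\int_0^T\ov{f'(v)}\,dt\le\nu T+\ln\frac{\pi\|v_\theta(T)\|_\infty}{\eta}.
\end{equation}
In particular, $\limsup_{T\to\infty}\langle\ov{f'(v)}\rangle_T\le\nu$ if this solution is bounded.
\end{theorem}
{\em Proof:\/}
\begin{enumerate}
\item Every $C^1$ profile satisfies
\begin{equation}\label{upper}
|v^\alpha(s)|\le2\|v_\theta\|_\infty\min\{s,\pi-s\}\le\pi\|v_\theta\|_\infty\sin s\qquad(0<s<\pi).
\end{equation}
Applied to a perturbation, this shows that $\K$ is open. Next, $v^{\alpha_j}$ solves (\ref{lin}), vanishes at $s=0$ and $s=\pi$, and initially has one sign in between. Let $c_0$ bound the modulus of the coefficient $Q$ on $[0,T]$. The maximum principle gives $|v^{\alpha_j}(t,s)|\ge\eta e^{-(\nu+c_0)t}\sin s$ on that time interval. This proves forward invariance.

\item Apply Statement~\ref{S2} to $|v^{\alpha_j}|$ on $(0,\pi)$ with $\chi=\sin s$. By (\ref{trap}) and (\ref{upper}), we may take $\Lambda=\pi\|v_\theta(T)\|_\infty/\eta$. Together with (\ref{HH}) for $\kappa=0$, this gives
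\[
\int_0^T\ov{2\sin^2(\theta-\alpha_j)f'(v)}\,dt\le\nu T+\ln\Lambda .
\]
Since $m\ge2$, the average of $2\sin^2(\theta-\alpha_j)$ over $j$ is identically $1$. This proves (\ref{finite}).

\item For a bounded solution, the profiles $v(t)$ with $t\ge1$ form a precompact set in $C^1$. It remains to show that each of their limit points $V_0$, as $t\to\infty$, lies in the closure of $\K$. Such a point is either constant or equal to a constant plus a positive multiple of $G(0,\cdot)$ for some limit pair. We use (\ref{Gamma}).

If $V_0$ is constant (take any $\theta_0$) or $n=1$, then $V_0+\delta\cos(\theta-\theta_0)$ satisfies (\ref{trap}) for every $\delta>0$, with $m=2$ and $\alpha_0=\theta_0+\pi/4$.

If $n\ge2$, then $V_0$ is even about each $\alpha_j=\theta_0+j\pi/n$. Choose $\theta_1$ with $\sin(\alpha_j-\theta_1)\ne0$ for all $j$. The reflection differences of $V_0+\delta\cos(\theta-\theta_1)$ about these axes are $-2\delta\sin(\alpha_j-\theta_1)\sin s$. So (\ref{trap}) holds with $m=n$.\QED
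\end{enumerate}

\subsection{On the set of sustainable flow distributions}

A probability measure $\rho$ on $\R$ is a \emph{flow distribution} of a bounded solution if, for some sequence $T_i\to\infty$,
\[
\bigl\langle\,\ov{F(v)}\,\bigr\rangle_{T_i}\to\int F\,d\rho\qquad\text{for all continuous }F .
\]
The mean flow and, by (\ref{Phi}), the mean pressure rise are then
\[
\lim_{i\to\infty}\langle\Phi\rangle_{T_i}=\int x\,d\rho,\qquad\lim_{i\to\infty}\langle\Psi\rangle_{T_i}=\int f\,d\rho .
\]

We call $\rho$ \emph{sustainable} if there are a bounded solution, a number $\delta>0$ and arbitrarily late times $t_0$ with the following property. Whenever a zero-mean perturbation of $C^1$-norm less than $\delta$ is added to $g(t_0)$, some input leads from the perturbed state to a bounded solution that has $\rho$ as a flow distribution. This is a weak requirement, because the input may be chosen with full knowledge of the perturbation. It is met by any equilibrium or periodic orbit that some controller makes locally asymptotically stable.

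For the converse we use only the control laws
\begin{equation}\label{ctrl}
u=u_0(t)+(1-k_1)\Phi+k_2\Psi,\qquad k_2\ge\nu\beta^2/l,\quad k_1\ge\nu k_2 .
\end{equation}
If $\nu^2\beta^2\le l$, one can take $k_1=1$, and then only the pressure is fed back.

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] If $f'$ is concave, then every sustainable distribution satisfies
\begin{equation}\label{constraint}
\int f'\,d\rho\le\nu .
\end{equation}
\item[(b)] Let $f'(x)\to-\infty$ as $|x|\to\infty$, and fix gains as in (\ref{ctrl}). There is $x_1>0$, depending only on $f$, for which the following holds. Let $\rho$ be a probability measure that satisfies (\ref{constraint}) and is supported in an interval $[a,b]$ with $b\ge x_1$. Then $\rho$ is a weak limit of the distributions of smooth periodic functions $r(t)$ with values in $[a,b]$. For each of them there is a periodic $u_0$ such that
\begin{equation}\label{orbit}
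g=0,\qquad\Phi=r(t),\qquad\Psi=\Psi_r(t):=f(r(t))-l\dot r(t)
\end{equation}
is a solution of the closed loop (\ref{g})--(\ref{Psi}), (\ref{ctrl}) that is Lyapunov stable in $X$ and attracts every solution exponentially.
\end{enumerate}
In particular, under both hypotheses on $f$ and for $b\ge x_1$, the weak closure of the set of sustainable distributions on $[a,b]$ is exactly the set of probability measures on $[a,b]$ that satisfy (\ref{constraint}).
\end{theorem}
{\em Proof:\/} By Theorem~\ref{T2}, at every sufficiently late time a zero-mean perturbation of norm less than $\delta$ moves the profile into $\K$. All flow distributions of bounded solutions that start there satisfy (\ref{constraint}). This proves (a). We prove (b) in five steps.
\begin{enumerate}
\item Choose $M\ge0$ and $x_0>0$ such that $f'\le M$ everywhere and $f'\le-2$ outside $[-x_0,x_0]$. If a segment has an endpoint of modulus at least $x_1>x_0$, then the fraction of it that lies in $[-x_0,x_0]$ is at most $2x_0/(x_1-x_0)$. For large $x_1$ we therefore have the sector condition
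\begin{equation}\label{sector}
Q(x,y)\le-1\qquad\text{whenever }\max\{|x|,|y|\}\ge x_1 .
\end{equation}
In particular $f'(b)\le-1$, so mixing $\rho$ with a small mass at $b$ makes (\ref{constraint}) strict. Approximate the mixture by the distribution of a step function, and smooth the steps. This gives a smooth $1$-periodic function $p$ with values in $[a,b]$, equal to $b$ near the integers, whose distribution is as close to $\rho$ as we wish, and for which
\[
q_*:=\int_0^1f'(p(t))\,dt<\nu .
\]

\item For any smooth reference $r(t)\in[a,b]$, put $u_0=k_1r-k_2\Psi_r-\beta^2\dot\Psi_r$. The errors $\phi=\Phi-r$, $\psi=\Psi-\Psi_r$ and $h=\phi+g$ satisfy
\begin{equation}\label{err}
g_t=\nu g_{\theta\theta}+F-\ov F,\qquad l\dot\phi=\ov F-\psi,\qquad\beta^2\dot\psi=k_1\phi-k_2\psi,
\end{equation}
where $F=f(r+h)-f(r)=Q(v,r)h$. No derivative of $r$ appears here. Write $e=(h,\psi)\in X$.

\item First take $r(t)=p(t/\tau)$. The linearization of (\ref{err}) at $e=0$ splits into two parts. The part $g_t=\nu g_{\theta\theta}+f'(r)g$, with $\ov g=0$, has a period map of norm $e^{(q_*-\nu)\tau}<1$ in $H^1$. The part for $(\phi,\psi)$ has the period map
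\[
I+\tau\begin{bmatrix}q_*/l&-1/l\\ k_1/\beta^2&-k_2/\beta^2\end{bmatrix}+O(\tau^2).
\]
By (\ref{ctrl}) and $q_*<\nu$, the displayed matrix has negative trace and positive determinant. Fix $\tau$ so small that this period map has spectral radius less than $1$. The nonlinearity is smooth on $H^1$, so stability by linearization \cite{He} gives $\delta_0,C>0$ such that, for this reference,
\begin{equation}\label{local}
\|e(0)\|_X\le\delta_0\quad\Longrightarrow\quad\|e(t)\|_X\le C\|e(0)\|_X\quad\text{for all }t\ge0 .
\end{equation}

\item For an arbitrary reference, let $E=\|g\|^2+l\phi^2+\beta^2\psi^2/k_1$. Then $E\le C_1\|e\|_X^2$ and
\[
\tfrac12\dot E=-\nu\|w\|^2+\ov{Q(v,r)h^2}-(k_2/k_1)\psi^2 .
\]
By (\ref{sector}), $Q(v,r)h^2\le-h^2+C_0$ for all $v\in\R$ and $r\in[a,b]$, and the constant $C_0$ may be replaced by $0$ when $r=b$. With $\gamma=2\min\{1,1/l,k_2/\beta^2\}$ we get
\begin{equation}\label{energy}
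\dot E+2\nu\|w\|^2\le-\gamma E+2C_0,\qquad\tfrac{d}{dt}\|w\|^2\le2M\|w\|^2,
\end{equation}
where the second inequality comes from (\ref{lin}). So all solutions exist globally. Each of them eventually satisfies $E\le E_\infty:=1+2C_0/\gamma$, and this level does not depend on the reference.

Now suppose that $r=b$ on $[t_0,t_1]$, where $T_0=t_1-t_0\ge1$. On this interval $E$ decays at the rate $\gamma$, and $2\nu\int_{t_1-1}^{t_1}\|w\|^2dt\le E(t_1-1)$. Also $\|w(t_1)\|^2\le e^{2M}\int_{t_1-1}^{t_1}\|w\|^2dt$. Hence
\begin{equation}\label{pause}
\|e(t_1)\|_X^2\le C_2e^{-\gamma T_0}E(t_0),
\end{equation}
with $C_2$ independent of $T_0$. Fix $T_0$ so large that
\[
C_2e^{-\gamma T_0}E_\infty\le\delta_0^2,\qquad C_1C^2C_2e^{-\gamma T_0}\le\tfrac12 .
\]

\item Define one cycle of $r$ as a pause of length $T_0$ at the value $b$, followed by $N$ periods of $p(t/\tau)$. Repeating the cycle gives a smooth periodic function. Suppose that $E\le E_\infty$ at the start of a cycle. By (\ref{pause}) and (\ref{local}), $E$ is at least halved by the end of the cycle, and at that moment $\|e\|_X^2$ is at most a constant times the starting value of $E$. During the cycle, $\|e\|_X$ exceeds its starting value by at most a fixed factor, by (\ref{energy}) and (\ref{local}). Together with continuous dependence on the initial state, this proves Lyapunov stability. It also proves exponential convergence of every solution, because every solution eventually has $E\le E_\infty$.

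The length $T_0$ does not depend on $N$. So the distribution of $r$ tends to that of $p$ as $N\to\infty$, which proves (b).
\end{enumerate}
The distributions constructed in (b) are sustainable, and (\ref{constraint}) defines a weakly closed set of measures on $[a,b]$. This gives the last assertion.\QED

\subsection{On the best mean pressure rise}

Under its hypotheses, Theorem~\ref{T3} turns the optimization of any long-run average of a function of the local flow into a moment problem with the single extra constraint (\ref{constraint}). For the pressure rise of the cubic, this problem is solved by the classical method of Chebyshev and Markov \cite{KS}. We impose a lower limit $a$ on the local flow, since the cubic gives arbitrarily high pressure at strongly reversed flow. For $\mu>a$ put
\begin{equation}\label{P}
\begin{aligned}
S_*&=\max\bigl\{0,\ 1-\tfrac23\nu-\mu^2,\ -\tfrac12(\mu-a)(2\mu+a)\bigr\},\\
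P(\mu,a)&=f(\mu)-\frac{S_*}2\Bigl(2\mu+a+\frac{S_*}{\mu-a}\Bigr).
\end{aligned}
\end{equation}

\begin{theorem}\label{T4}
Let $f$ be the cubic (\ref{cubic}) and let $\mu>a$. Every sustainable distribution on $[a,\infty)$ with mean flow $\mu$ has mean pressure rise at most $P(\mu,a)$. Conversely, for every $\varepsilon>0$, a control law (\ref{ctrl}) globally asymptotically stabilizes a periodic regime (\ref{orbit}) with $r\ge a$ whose mean flow and mean pressure rise are within $\varepsilon$ of $\mu$ and $P(\mu,a)$.
\end{theorem}
{\em Proof:\/} Let $S$ be the variance of $\rho$, and put $d=\mu-a$ and $y=x-\mu$. Condition (\ref{constraint}) reads $S\ge1-\frac23\nu-\mu^2$. On the support of $\rho$ we have $(y+d)(y-S/d)^2\ge0$. Integrating gives $\int y^3d\rho\ge S^2/d-dS$, and therefore
\[
\int f\,d\rho=f(\mu)-\tfrac32\mu S-\tfrac12\int y^3d\rho\le f(\mu)-\frac S2\Bigl(2\mu+a+\frac Sd\Bigr).
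\]
The right-hand side is a concave quadratic in $S$ with vertex at $-\frac12d(2\mu+a)$. Over the admissible values of $S$, it is largest at $S_*$. With Theorem~\ref{T3}(a), this proves the bound.

The measure with mean $\mu$ carried by the two points $a$ and $\mu+S_*/d$ has variance $S_*$. It satisfies (\ref{constraint}) and gives equality above. Theorem~\ref{T3}(b), applied to this measure, proves the converse.\QED

For example, the choice $a=-1$ forbids reversed flow. For $|\mu|<1$, formula (\ref{P}) then gives $P(\mu,-1)\to\mu$ as $\nu\to0$. In this limit, the best characteristic that a throttle can produce is the straight chord from the point of zero flow to the peak.

\section{Concluding remarks}\label{concl}

\begin{enumerate}
\item A controller with integral action on $\Phi$, such as that of \cite{SFSRJ}, forces $\langle\Phi\rangle_T$ to tend to its set point $\mu$ whenever the closed-loop solution is bounded. For the cubic and one stall cell, (\ref{cubiclaw}) then gives
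\[
\liminf_{T\to\infty}\bigl\langle(\Phi-\mu)^2+\tfrac23\|g\|^2\bigr\rangle_T\ge1-\tfrac23\nu-\mu^2 .
\]
The gains can shift unsteadiness between surge and stall, but they cannot bring the weighted sum below this level.

\item Under the hypotheses of Theorem~\ref{T3}, neither measuring the stall profile nor operating in controlled stall enlarges the closure of the set of sustainable distributions. When $\kappa>0$, (\ref{law}) says more. A one-cell solution can give equality in (\ref{constraint}) only if its mean stall energy $\langle\|g\|^2\rangle_{T_i}$ tends to zero.

\item The short period $\tau$ in the proof of Theorem~\ref{T3} serves only to stabilize surge with the given gains. With larger gains the schedule may be as slow as we like. Fix $k_1/k_2=\lambda\ge\max\{M+1,\nu\}$ and put $z=\psi-\lambda\phi$. The linearized surge equations become
\[
l\dot\phi=(f'(r)-\lambda)\phi-z,\qquad\dot z=-k_2z/\beta^2-\lambda\dot\phi .
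\]
For large $k_2$, the function $\phi^2+z^2$ decays exponentially for every reference in $[a,b]$, so Step 3 holds for every $\tau$. A slow schedule, however, amplifies stall strongly during its low-flow phase. We have not quantified the resulting sensitivity to persistent noise, and the global stability result assumes that the input does not saturate.

\item Concavity cannot be omitted from Theorem~\ref{T1}(a). Take $n=1$ and the function $\chi$ from Step 5 of its proof, with $\omega>1$. Let $v$ be even with $v_\theta=\chi$ on $(0,\pi)$, and define $f$ on the range of $v$ by $f(v)=-\nu v_{\theta\theta}$. Then $v$ is steady in the rotating frame, with $\Psi=0$ and $u=\Phi$. The slopes of $f$ are $M=\nu\omega^2$ and $0$, and $\ov{f'(v)}=\sqrt{\nu M}>\nu$. Smoothing $\chi$ at its two junctions gives a smooth $f$ for which the mean slope still exceeds $\nu$. For such characteristics, (\ref{lawb}) and Theorem~\ref{T3}(b) leave a gap in the mean slope of one-cell solutions, and this gap closes as $\nu\to0$.

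\item In the original equations \cite{MG}, the ducts give each stall harmonic a different inertia. The maximum principle is then lost, and the proofs of Theorems~\ref{T1} and~\ref{T2} do not apply. We do not know whether a comparable bound holds for that model.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{An} S.~Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.}, 390:79--96, 1988.
\bibitem{BDL} J.~Baillieul, S.~Dahlgren, and B.~Lehman. Nonlinear control designs for systems with bifurcations with applications to stabilization and control of compressors. In \emph{Proc. 34th IEEE Conf. Decision and Control}, 1995.
\bibitem{BHM} A.~Banaszuk, H.~A. Hauksson, and I.~Mezi\'c. A backstepping controller for a nonlinear partial differential equation model of compression system instabilities. \emph{SIAM J. Control Optim.}, 37(5):1503--1537, 1999.
\bibitem{BH} B.~Birnir and H.~A. Hauksson. Basic control for the viscous Moore--Greitzer partial differential equation. \emph{SIAM J. Control Optim.}, 38(5):1554--1580, 2000.
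\bibitem{BH2} B.~Birnir and H.~A. Hauksson. Basic dynamical systems control of aeroengine flow. arXiv:math/0009114, 2000.
\bibitem{CM} X.-Y. Chen and H.~Matano. Convergence, asymptotic periodicity, and finite-point blow-up in one-dimensional semilinear heat equations. \emph{J. Differential Equations}, 78:160--190, 1989.
\bibitem{Chue} R.~Chue, T.~P. Hynes, E.~M. Greitzer, C.~S. Tan, and J.~P. Longley. Calculations of inlet distortion induced compressor flow field instability. \emph{Int. J. Heat Fluid Flow}, 10:211--223, 1989.
\bibitem{He} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.
\bibitem{HSV} V.~Hutson, W.~Shen, and G.~T. Vickers. Estimates for the principal spectrum point for certain time-dependent parabolic operators. \emph{Proc. Amer. Math. Soc.}, 129:1669--1679, 2001.
\bibitem{KS} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
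\bibitem{KFKP} M.~Krsti\'c, D.~Fontaine, P.~V. Kokotovi\'c, and J.~D. Paduano. Useful nonlinearities and global stabilization of bifurcations in a model of jet engine surge and stall. \emph{IEEE Trans. Automat. Control}, 43:1739--1745, 1998.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.
\bibitem{LA} D.-C. Liaw and E.~H. Abed. Active control of compressor stall inception: a bifurcation-theoretic approach. \emph{Automatica}, 32:109--115, 1996.
\bibitem{MS} J.~Mallet-Paret and G.~R. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. \emph{J. Amer. Math. Soc.}, 1:805--866, 1988.
\bibitem{Me} S.~M. Meerkov. Principle of vibrational control: theory and applications. \emph{IEEE Trans. Automat. Control}, 25:755--762, 1980.
\bibitem{MG} F.~K. Moore and E.~M. Greitzer. A theory of post-stall transients in axial compression systems: Part I, Development of equations. \emph{J. Eng. Gas Turbines Power}, 108:68--76, 1986.
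\bibitem{SFSRJ} A.~Shiriaev, L.~Freidovich, A.~Shepeljavyi, A.~Robertsson, and R.~Johansson. On boundedness of solutions of three-state Moore--Greitzer compressor model with nonlinear proportional--integral controller for the surge subsystem. arXiv preprint, March 2026.
\end{thebibliography}

\appendix
\section{Proof of Statement~\ref{S4}}

\emph{Every critical point of $G$ is an axis of symmetry.} Let $G_\theta(t_0,\alpha)=0$. Then $G^\alpha(t_0,\cdot)$ has a multiple zero at $s=0$. Suppose that $G^\alpha\not\equiv0$ on $\R\times\T$. By Statement~\ref{S1}, $G^\alpha$ has multiple zeros at only finitely many times in any compact interval. Choose $t'<t_0<t''$ at which all its zeros are simple. It has more zeros at $t'$ than at $t''$.

The number of zeros of a function on $\T$ with only simple zeros does not change under small $C^1$ perturbations. By (\ref{limit}), for all large $i$, the function $v^\alpha(t_i+t',\cdot)$ therefore has finitely many zeros, and more of them than $v^\alpha(t_i+t'',\cdot)$. But the number of zeros of $v^\alpha$ is eventually constant, by Statement~\ref{S1}. This contradiction shows that $G^\alpha\equiv0$. Thus $G(t,\cdot)$ is even about $\alpha$, and $G_\theta(t,\alpha)=0$, for all $t\in\R$.

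\medskip\noindent
\emph{The critical points are equally spaced.} By the previous step, the set of critical points of $G(t,\cdot)$ does not depend on $t$. It is non-empty, and it is finite by Statement~\ref{S1} applied to $G_\theta$. It is invariant under reflection about each of its points, so neighbouring gaps are equal. The function $G_\theta$ is odd about each critical point and therefore changes sign there. The number of critical points is thus even, say $2m$.

Let $\theta_0$ be a point of maximum. Then $G$ is even about $\theta_0$ and has period $2\pi/m$, so $G=\Gamma(t,\cos m(\theta-\theta_0))$ for some continuous $\Gamma$. The function
\[
y(t,s)=-G_\theta(t,\theta_0+s)=m\sin(ms)\,\Gamma_x(t,\cos ms)
\]
is positive on $\R\times(0,\pi/m)$ and vanishes at both ends of the interval. It solves (\ref{y}) with $|c|\le q_0$.

\medskip\noindent
\emph{The two-sided bound.} Let $H_\tau$ be the semigroup of $y_t=\nu y_{ss}$ on $(0,\pi/m)$ with zero boundary values. By comparison,
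\[
e^{-q_0\tau}H_\tau y(t-\tau)\le y(t)\le e^{q_0\tau}H_\tau y(t-\tau).
\]
The kernel of $H_\tau$ is
\[
\frac{2m}\pi\sum_{j\ge1}e^{-\nu m^2j^2\tau}\sin(jms)\sin(jms').
\]
Choose $\tau$, depending only on $\nu$, such that $\sum_{j\ge2}j^2e^{-\nu(j^2-1)\tau}\le\frac12$. Since $|\sin jx|\le j|\sin x|$, the kernel lies between $\frac12$ and $\frac32$ times its first term. Hence, at each time $t$, the supremum of $y(t,s)/\sin ms$ over $s$ is at most $K=3e^{2q_0\tau}$ times its infimum. The number $\sqrt2B(t)$ is the quadratic mean of this ratio with the weight $2\sin^2ms$, so it lies between the infimum and the supremum. This proves (\ref{Gamma}) with $m$ in place of $n$.

Finally, the lower bound on $y/\sin ms$ shows that the $2m$ zeros of $G_\theta(0,\cdot)$ are simple. Since $w(t_i)/A(t_i)\to G_\theta(0,\cdot)$ in $C^1$, the function $w(t_i)$ has exactly $2m$ zeros for large $i$. Therefore $m=n$.\QED

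\end{document}
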